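# Approximate Multivariate Normal Probabilities and GROUP BY Confidence Bounds in Subquadratic Time

Claude

*Autonomous unpublished manuscript*

When one database sample is used to estimate $n$ groups, the errors are commonly modeled as a normal vector with an $n\times n$ covariance matrix. We show that simultaneous confidence statements in this model can be computed without reading most of the matrix. For every positive semidefinite covariance matrix and every box, a randomized algorithm finds the probability of the box to additive error $\epsilon$ from $n^{5/3}(\log n/\epsilon)^{O(1)}$ entries. With fast matrix multiplication, its number of real arithmetic operations obeys the same bound. At the same cost we approximate the distribution function of the total penalty of the wrong intervals, for nonnegative penalties, up to a factor $1-\epsilon$ in the argument and an additive $\epsilon$ in the value. Without the tolerance in the argument, $\Omega(n^2)$ entries are needed. The results are asymptotic, and the polynomial in $\log n/\epsilon$ has high degree.

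Categories and Subject Descriptors: H.2.4 [**Database Management**]: Systems—*Query processing*; G.3 [**Mathematics of Computing**]: Probability and Statistics—*Multivariate statistics, Probabilistic algorithms*

General Terms: Algorithms, Theory

Additional Key Words and Phrases: Simultaneous inference, sublinear algorithms, Poisson clumping

## 1. INTRODUCTION

An approximate query answer is useful only if its error can be described, and describing the error must not cost more than the approximation saves. Consider the query

```
SELECT o.STORE, SUM(l.PRICE)
FROM ORDERS o, LINEITEM l
WHERE o.OID = l.OID
GROUP BY o.STORE
```

If it is run over samples of the two tables, the user receives one confidence interval for each of $n$ stores. The intervals come from the same samples, so they can fail together. The user needs to know how many are likely to be wrong.

Xu et al. [2008] formalized this question as the *sum-inference* (SI) problem for a multivariate normal vector. They found that the obstacle to solving it at scale is the covariance matrix. It has $n^2$ entries, and each is obtained by joining intermediate query results. Their Monte Carlo solution has an accuracy guarantee but uses the whole matrix. They therefore sought a method that is sublinear in the size of the matrix, and proposed to sample entries, estimate two moments, and fit a Beta distribution. The fit works well in their experiments, but it has no error bound.

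The issue extends beyond databases. The probability that no interval is wrong is a multivariate normal box probability, one of the basic integrals of statistics. To our knowledge, every earlier method that approximates it with a guarantee for arbitrary covariance matrices reads $\Omega(n^2)$ entries in the worst case.

A small example shows the difficulty. Let each interval fail with probability $1/n$. If the errors are independent, all intervals hold with probability about $e^{-1}$. If the errors come in identical pairs, the probability is about $e^{-1/2}$. The second matrix has no accurate approximation of rank $o(n)$, and finding most of the pairs takes order $n^2$ look-ups. So we can neither compress the matrix to low rank nor reconstruct it.

However, we need the partner of a group only when that group fails. We can decide first where failures start, and then read only those columns. We show that this idea can be made to work for *every* covariance matrix. After the values of about $n^{2/3}$ suitably chosen coordinates have been drawn, either there are many failures with high probability, or the remaining failures form nearly independent clumps. Each clump can be simulated from one further column and a small submatrix.

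### 1.1 Our Contributions

All results concern the normal model, with a positive semidefinite covariance matrix that is accessed entry by entry. No sparsity, rank, decay or conditioning assumption is made.

—We sample the set of wrong intervals to within $\epsilon$ in total variation, reporting only "more than $K$" when it has more than $K$ members. The cost is $n^{5/3}(K\log n/\epsilon)^{O(1)}$ (Theorem 3.1).

—We deduce subquadratic algorithms for box probabilities with additive error, and for the SI problem with nonnegative scores and a relative tolerance in the penalty (Theorem 3.2).

—We show that this tolerance cannot be removed without reading $\Omega(n^2)$ entries (Theorem 3.3).

—We compute safe, nearly tight "at least $k$ of $n$" bounds for GROUP BY queries in subquadratic time (Corollary 3.4).

### 1.2 Article Organization

Section 2 gives background. Section 3 states the results and derives them from the sampling theorem. Section 4 presents the sampler, and Section 5 bounds its cost. Sections 6 to 8 cover future work, related work and conclusions. The Appendix proves that the clumps are nearly independent.

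## 2. BACKGROUND: MODEL AND TOOLS

### 2.1 Model of Computation

One operation is a look-up of a covariance entry, an arithmetic operation or comparison on real numbers, a uniform random draw, or an evaluation of an elementary function, the normal distribution function $\Phi$, or $\Phi^{-1}$. The *cost* of an algorithm is its worst-case number of operations.

Multiplying $r\times r$ matrices costs $O(r^{2.38})$ [Coppersmith and Winograd 1990]. By block recursion, so do inversion and Cholesky factorization of a positive definite matrix. Our bounds on look-ups do not depend on fast multiplication.

Constants in $O(\cdot)$ are absolute. We write $A\preceq A'$ when $A'-A$ is positive semidefinite.

### 2.2 Probabilistic Tools

We use five standard facts.

**(F1)** If $H_1,\dots,H_n$ are jointly normal with unit variances and arbitrary means, then for $a>0$,
$$\Pr[\,|\max_jH_j|\le a\,]\le 2a(\sqrt{2\ln n}+2)$$
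[Nazarov 2003; Chernozhukov et al. 2017].

**(F2)** Let $g$ be a standard normal vector. Let $Y$ be the event that $g$ lies in a given convex set, with $\Pr[Y]>0$, and put $y=E[g\mid Y]$. Then $|y|^2\le2\ln(1/\Pr[Y])$. Also, for unit vectors $u$ and $s\ge0$,
$$\Pr[\langle u,g-y\rangle\ge s\mid Y]\le e^{-s^2/2}.$$
The first claim follows from Jensen's inequality, since $e^{|y|^2}\le E[e^{\langle y,g\rangle}\mid Y]\le e^{|y|^2/2}/\Pr[Y]$. The second is a Chernoff bound, because every exponential tilt of the conditional law has variance at most one in each direction [Brascamp and Lieb 1976].

**(F3)** Take $r$ independent positive semidefinite $n\times n$ matrices, each with mean $I$ and norm at most $R$. Their average is $\succeq I/2$ except with probability $ne^{-r/(8R)}$ [Tropp 2012].

**(F4)** Given $n$ vectors of norm at most one, a scaled normal matrix with $O(\delta^{-2}\log n)$ rows preserves all their inner products and squared norms to within $\delta$, except with probability $n^{-9}$ [Johnson and Lindenstrauss 1984].

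**(F5)** If the correlation matrix $R$ of a normal vector $\xi$ satisfies $R\preceq DI$, then
$$\operatorname{Var}\sum_jf_j(\xi_j)\le D\sum_j\operatorname{Var}f_j(\xi_j)$$
for bounded $f_j$. Indeed, the Hermite expansion writes the left side as $\sum_{k\ge1}c_k^TR^{\circ k}c_k$, where $\circ$ is the entrywise product. The Schur product theorem gives $DI-R^{\circ k}=(DI-R)\circ R^{\circ(k-1)}\succeq0$.

## 3. THE SI PROBLEM AND GROUP BY QUERIES

### 3.1 The SI Problem

An instance consists of a normal vector $N=(N_1,\dots,N_n)$ with mean $\mu$ and covariance $\Sigma$, intervals $[l_i,h_i]$, and scores $s_i$. Here $n\ge2$, endpoints may be infinite, and $\Sigma$ may be singular. The set of wrong intervals and the total penalty are
$$W=\{i:N_i\notin[l_i,h_i]\},\qquad \zeta=\sum_{i\in W}s_i .$$
The SI problem asks for the distribution of $\zeta$.

Fix an integer $K\ge1$. For a set $A$, let $[A]=A$ if $|A|\le K$, and let $[A]=\bot$ otherwise. Our main result is the following.

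THEOREM 3.1. Sampling the wrong intervals. *There is a randomized algorithm that, for every instance, every $K\ge1$ and every $\epsilon\in(0,1/2)$, produces an output whose law is within total variation distance $\epsilon$ of the law of $[W]$. Its cost is $n^{5/3}(K\log n/\epsilon)^{O(1)}$.*

The proof occupies Sections 4 and 5 and the Appendix. We first draw the consequences.

THEOREM 3.2. Solving the SI problem. *Let $\epsilon,\delta\in(0,1/2)$. Each of the following can be computed, with probability at least $1-\delta$, at cost $n^{5/3}(\log n/\epsilon)^{O(1)}\log(1/\delta)$:*

(a) *the box probability $\Pr[l_i\le N_i\le h_i\text{ for all }i]$, to within $\epsilon$;*

(b) *all the probabilities $\Pr[|W|=k]$ with $k\le1/\epsilon$, each to within $\epsilon$;*

(c) *for nonnegative scores and any given $x\ge0$, a number $\widetilde G$ with*
$$\Pr[\zeta\le(1-\epsilon)x]-\epsilon\ \le\ \widetilde G\ \le\ \Pr[\zeta\le x]+\epsilon .$$

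PROOF. For (a) and (b), run the sampler repeatedly with $K=\lceil1/\epsilon\rceil$ and error $\epsilon/2$, and report frequencies. Part (c) with $x=0$ is part (a) for the groups of positive score.

For $x>0$, put $K=\lceil12/\epsilon^3\rceil$. Round each $Ks_i/x$ up or down to an integer $s_i'$, independently and without bias, and let $\zeta'=\sum_{i\in W}s_i'$. Given $W$, this sum has mean $K\zeta/x$ and variance at most its mean.

Consider the event $\zeta'\le(1-\epsilon/2)K$. By Chebyshev's inequality, its conditional probability is at least $1-\epsilon/3$ if $\zeta\le(1-\epsilon)x$, and at most $\epsilon/3$ if $\zeta>x$. The event is determined by $[W\cap\{i:s_i'\ge1\}]$, which we sample with error $\epsilon/3$. Averaging $O(\epsilon^{-2}\log(1/\delta))$ repetitions, each with fresh rounding, adds an error of at most $\epsilon/3$. □

The intervals are not perturbed in any of these statements.

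### 3.2 Hardness of the SI Problem

Xu et al. [2008] proved that exact evaluation is NP-hard for general scores. The following bounds are unconditional and use unit scores.

THEOREM 3.3. Entries that must be read. *In the worst case, a randomized algorithm with success probability $2/3$ needs*

(a) *$\Omega(n^2)$ entries to find $\Pr[|W|\le n/2]$ to within $1/10$;*

(b) *$\Omega(n^2)$ entries to find the law of $|W|$ to within $1/25$ in total variation, even for centered 95% intervals;*

(c) *$\Omega(n)$ entries to find a box probability to within $1/10$.*

PROOF. Let $n=2m$, and let all coordinates be standard normal. In the *intact* instance, the first $m$ coordinates are independent, and the last $m$ copy them according to a uniformly random matching. In the *broken* instance, one uniformly chosen pair is made independent. Fix the algorithm's coins, and assume that it never queries a pair twice.

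Suppose it makes $T\le m^2/100$ queries on the intact instance, and let $a=\lceil m/10\rceil$. The positions of the first $a$ queries that find a matched pair determine which pairs these are. Hence it finds $a$ or more pairs with probability at most
$$\binom Ta(m-a)^{-a}\le\Big(\frac{eT}{a(m-a)}\Big)^a=o(1).$$
Its runs on the two instances differ only if the intact run finds the pair chosen to be broken. This has probability at most $1/10+o(1)$. Telling the instances apart requires probability at least $1/3$.

For (a), give the two halves the intervals $(-\infty,0]$ and $[0,\infty)$. The requested probability is $1$ when intact and $3/4$ when broken. For (b), $|W|$ is odd with probability $0$ when intact and $0.095$ when broken.

For (c), let each interval fail with probability $1/n$, and compare the intact instance with $\Sigma=I$. The answers differ by $e^{-1/2}-e^{-1}+o(1)>1/5$. The $T$ entries read when $\Sigma=I$ include a pair of the random matching with probability at most $T/m$. □

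### 3.3 Applying the Result to GROUP BY Queries

Let $\zeta_\rho$ count the groups with $|N_i-\mu_i|>\rho\,\Sigma_{i,i}^{1/2}$. The user wants a multiplier $\rho$ for which at least $k$ intervals are right with probability $p$. Put $m=n-k$.

COROLLARY 3.4. Safe bounds. *Let $\epsilon\in(0,1/2)$ and $0<p\le1-\epsilon$. At cost $n^{5/3}(\log n/\epsilon)^{O(1)}$ one can find $\rho\ge\epsilon$ such that, with probability at least $0.99$ over the algorithm's coins,*

—*$\Pr[\zeta_\rho\le m]\ge p$, and*

—*either $\rho=\epsilon$, or $\Pr[\zeta_{\rho-\epsilon}\le m-\lfloor\epsilon m\rfloor]<p+\epsilon$.*

PROOF. Try $\rho=\epsilon,2\epsilon,\dots$, ending at the first multiple that exceeds $\sqrt{2\ln(2n/\epsilon)}$. This last value is safe by the union bound.

At each value apply Theorem 3.2(c) with $x=m+1/2$, error $\epsilon/4$, and $\delta$ small enough for a union bound over the values. Since $(1-\epsilon/4)x\ge m-\lfloor\epsilon m\rfloor$,
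$$\Pr[\zeta_\rho\le m-\lfloor\epsilon m\rfloor]-\epsilon/4\le\widetilde G\le\Pr[\zeta_\rho\le m]+\epsilon/4 .$$
Return the first $\rho$ with $\widetilde G\ge p+\epsilon/2$, or the last value if there is none. The upper inequality gives safety. The lower inequality, applied at the preceding value, gives the second claim. □

## 4. SAMPLING THE WRONG INTERVALS

### 4.1 Preparing the Instance

A group of variance zero is right or wrong with certainty, and can be accounted for at the end. For every other group, form the variables
$$(N_i-h_i)/\Sigma_{i,i}^{1/2}\quad\text{and}\quad(l_i-N_i)/\Sigma_{i,i}^{1/2},$$
omitting any with an infinite endpoint. The group is wrong exactly when one of them is positive, and they cannot both be positive.

So, after at most doubling $n$, our task is to sample $[\{j:H_j>0\}]$. Here $H_1,\dots,H_n$ are jointly normal with unit variances and arbitrary means.

Let $L=\ln n$ and $B=\lceil C_0KL/\epsilon\rceil$, where $C_0$ is a large absolute constant. Every error below is $O(1/B)$, so the total is at most $\epsilon$ when $C_0$ is large enough. If $n<3$ or $n<B^{48}$, we sample $H$ directly within the claimed cost. From now on $n\ge3$ and $n\ge B^{48}$. Table I lists the other parameters.

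Table I. Parameters of the Sampler

| Symbol | Value | Role |
|---|---|---|
| $\sigma$ | $B^{-2}$ | Size of the added noise |
| $\Delta$ | $B^{-11}$ | Correlation above which coordinates are neighbors |
| $D$ | $n^{1/3}B^{-16}$ | Bound on the conditional correlation matrix |
| $r$ | $\lceil160Ln/(\sigma^2D)\rceil$ | Coordinates drawn in each round |

Note that $D\ge1$ and $r\le n^{2/3}B^{O(1)}$.

We add a little noise to keep conditional variances away from zero. Let
$$X_j=\sqrt{1-\sigma^2}\,H_j+\sigma z_j,$$
where the $z_j$ are standard normal and independent of each other and of $H$. Call $j$ a *failure* if $X_j>0$, and let $W_X$ be the set of failures.

LEMMA 4.1. *With probability $1-O(1/B)$, $[W_X]=[\{j:H_j>0\}]$.*

PROOF. Put $a=20\sigma\sqrt L$. Except with probability $2n^{-49}$, every $|z_j|$ is at most $10\sqrt L$. Then $X_j$ and $H_j$ have the same sign whenever $|H_j|>a$. So the truncated sets can differ only on the event $A$ that at most $K$ of the $H_j$ exceed $a$ and some $H_j$ lies in $[-a,a]$.

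Keep each coordinate independently with probability $1/(K+1)$. On $A$, the maximum of the kept coordinates lies in $[-a,a]$ with conditional probability at least $1/(e(K+1))$. Applying (F1) to the kept coordinates gives $\Pr[A]=O(Ka\sqrt L)=O(1/B)$. □

### 4.2 Revealing Coordinates

To *reveal* coordinates is to draw their values from their conditional law given the values drawn so far. Equivalently, $X$ is drawn in advance and uncovered gradually. The *history* consists of the revealed values and the coins used so far.

Given the history, we can write $X_j=m_j+\langle b_j,g\rangle$ with $g$ standard normal in $\mathbb R^n$. Revealing a set of coordinates projects every $b_j$ orthogonally to the vectors of that set. For a hidden coordinate, $\sigma\le|b_j|\le1$, because of its noise $z_j$. We put
$$u_j=\frac{b_j}{|b_j|},\qquad t_j=-\frac{m_j}{|b_j|},\qquad \xi_j=\frac{X_j}{|b_j|}=\langle u_j,g\rangle-t_j .$$
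For every $j$, let $p_j$ be the probability of $X_j>0$ given the history.

The next lemma is a standard estimate for Nyström approximation [Gittens 2011; Bach 2013].

LEMMA 4.2. *Let $\pi$ be a distribution on the hidden coordinates that is determined by the history. Reveal $r$ independent draws from $\pi$. With probability at least $1-n^{-9}$, from then on*
$$\sum_{j\text{ hidden}}\pi_ju_ju_j^T\preceq\frac Dn\,I .$$

PROOF. Let $\lambda=\sigma^2D/n$ and $C=\sum_j\pi_jb_jb_j^T$. Let $\widehat C$ be the average of $b_jb_j^T$ over the draws. For a draw $j$, the matrix
$$(C+\lambda I)^{-1/2}(b_jb_j^T+\lambda I)(C+\lambda I)^{-1/2}$$
has mean $I$ and norm at most $2/\lambda$. By (F3), $C\preceq2\widehat C+\lambda I$ except with probability $ne^{-r\lambda/16}\le n^{-9}$.

At any later time the vectors are $\Pi b_j$, for an orthogonal projection $\Pi$ that annihilates the drawn vectors. Thus $\Pi\widehat C\Pi=0$ and $\Pi C\Pi\preceq\lambda I$. Finally, $|\Pi b_j|\ge\sigma$ for hidden $j$. □

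We will apply this lemma with $\pi_j$ roughly proportional to $p_j$. The revealed values then change the $p_j$, so the conclusion refers to outdated weights. The next lemma limits how often a weight can be badly outdated.

Put $q_j=p_j+n^{-2}$. Say that $j$ *surges* in a round of revealing if $q_j$ at least doubles in that round.

LEMMA 4.3. *In any fixed number of rounds, with probability at least $1-n^{-3}$, no coordinate surges more than $100L$ times.*

PROOF. Each $q_j$ is a martingale with values in $[n^{-2},2]$. The ratio $R$ of consecutive values has conditional mean one. We have $\sqrt R\le(1+R)/2$ always, and $1.06\sqrt R\le(1+R)/2$ when $R\ge2$. Hence
$$\sqrt{q_j}\;1.06^{\,\text{number of surges of }j}$$
is a supermartingale. By Markov's inequality, $j$ surges more than $100L$ times with probability at most $\sqrt2\,n\,(1.06)^{-100L}\le n^{-4}$. Sum over $j$. □

### 4.3 Clumps

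Fix a history and a set $J$ of hidden coordinates. The *neighborhood* of $i\in J$ is
$$\Gamma(i)=\{j\in J:|\langle u_i,u_j\rangle|>\Delta\},$$
which contains $i$. Call $i$ a *leader* if $\xi_i>0$ and $\xi_i>\xi_j$ for every other $j\in\Gamma(i)$. Write $W_J=W_X\cap J$. The *clump* of $i$ is
$$M_i=\begin{cases}[\,W_J\cap\Gamma(i)\,]&\text{if }i\text{ is a leader},\\ \emptyset&\text{otherwise.}\end{cases}$$
To *merge* a collection of clumps, return $\bot$ if one of them is $\bot$. Otherwise return $[U]$, where $U$ is their union.

THEOREM 4.4. Independence of clumps. *Suppose that each $\xi_j$, $j\in J$, has variance at least $\sigma^2$ given the others, and that*
$$\sum_{j\in J}u_ju_j^T\preceq DI,\qquad \sum_{j\in J}p_j\le16BD,\qquad \sum_{j\in J}p_ju_ju_j^T\preceq\frac{16BD^2}{n}I.\tag{1}$$
*Draw the $M_i$ independently, each from its own marginal law, and merge them. The result is within $O(1/B)$ of $[W_J]$ in total variation.*

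The proof is in the Appendix. The variance hypothesis always holds in our setting, because of the noise.

### 4.4 The Algorithm

Section 5 shows how to compute estimates $\hat q_j\in[q_j,2q_j]$ for all hidden $j$, with failure probability at most $n^{-9}$ each time. If no hidden coordinate remains at some point, the algorithm returns $[W_X]$ at once.

*Function SampleWrongSet*

1. Reveal $r$ uniformly drawn coordinates, and compute $\hat q$.
2. Draw $\tau$ uniformly from $\{1,\dots,B^2\}$. Repeat $\tau$ times:
   - (a) If $\sum_{j\text{ hidden}}\hat q_j>4BD$, return $\bot$.
   - (b) Set $\hat q^{\,\mathrm{old}}=\hat q$. Reveal $r$ hidden coordinates drawn independently in proportion to $\hat q$, and recompute $\hat q$.
3. Let $J$ be the set of hidden $j$ with $\hat q_j\le4\hat q_j^{\,\mathrm{old}}$. Discard the other hidden coordinates.
4. Independently for each $i\in J$, draw $M_i$ from its marginal law given the history.
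5. Merge these clumps with the set of revealed failures, and return the result.

LEMMA 4.5. *The output is within $O(1/B)$ of $[W_X]$ in total variation.*

PROOF. Call a history *good* if all its estimates are accurate and the conclusion of Lemma 4.2 holds for all its rounds. The history fails to be good with probability $O(B^2n^{-9})$. In a good history, step 1 ensures $\sum_{j\text{ hidden}}u_ju_j^T\preceq DI$ throughout.

*Returning early.* Suppose step 2(a) returns in a good history. The conditional expected number $S$ of hidden failures is at least $2BD-1/n\ge BD\ge2K$. By (F5), their variance is at most $DS$. So the conditional probability of $|W_X|\le K$ is at most $4D/S\le4/B$.

*Discarding.* Imagine running all $B^2$ rounds regardless of $\tau$, with nothing more revealed after a return. This experiment is independent of $\tau$. Let $W^*$ consist of the first $\min(|W_X|,K+1)$ members of $W_X$. By Lemma 4.3, some member of $W^*$ surges in round $\tau$ with probability at most
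$$\frac{100L(K+1)}{B^2}+n^{-3}=O(1/B).$$
In a good history, every discarded coordinate surged in round $\tau$. If no member of $W^*$ is discarded, removing the discarded coordinates does not change $[W_X]$.

*The remaining coordinates.* For $j\in J$ we have $p_j\le4\hat q_j^{\,\mathrm{old}}$, and the old estimates sum to at most $4BD$. This gives the second condition in (1). Lemma 4.2, applied to the last round, gives the third. Theorem 4.4 now applies, conditionally on the history. □

## 5. COMPUTATIONAL CONSIDERATIONS

It remains to implement the algorithm at cost $n^{5/3}B^{O(1)}$. Let $\Psi$ be the covariance matrix of $X$. Each of its entries takes $O(1)$ look-ups in $\Sigma$.

*Revealing.* The set $P$ of revealed coordinates has size at most $(B^2+1)r\le n^{2/3}B^{O(1)}$. We read its columns, at cost $O(n|P|)$. In each round we compute the Cholesky factor $T$ of $\Psi_{P,P}$, which is positive definite, and its inverse. This costs $O(|P|^{2.38})\le n^{1.59}B^{O(1)}$. Drawing the new values and computing all the means $m_j$ then costs $O(n|P|)$.

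*Estimating the weights.* The conditional covariances are
$$\langle b_i,b_j\rangle=\Psi_{i,j}-\langle v_i,v_j\rangle,\qquad v_j=T^{-1}\Psi_{P,j},\qquad |v_j|\le1 .$$
Computing every $v_j$ would be too slow. Instead, take a fresh matrix $G$ from (F4) with $\delta=\sigma^2\Delta/100$, so that $G$ has $B^{O(1)}$ rows. Form $GT^{-1}$, and then all the vectors $Gv_j$, at cost $n|P|B^{O(1)}$.

Except with probability $n^{-9}$, these vectors give every hidden variance to relative error $\Delta/100$. They also give any desired $\langle u_i,u_j\rangle$ to within $\Delta/4$, at cost $B^{O(1)}$.

The resulting estimate $\hat t_j$ has relative error at most $\Delta$. Put
$$\hat q_j=\sqrt2\,\big(\Phi(-\hat t_j)+n^{-2}\big).$$
If $|t_j|\le10\sqrt L$, the logarithms of $\Phi(-\hat t_j)$ and $p_j$ differ by $O(L\Delta)$. Otherwise the two probabilities differ by at most $n^{-40}$. In both cases $q_j\le\hat q_j\le2q_j$.

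*Drawing the clumps.* The clump $M_i$ is empty unless $\xi_i>0$, so few clumps need any work. We proceed as follows.

(1) Make each $i\in J$ a *candidate* independently with probability $\min(1,\hat q_i)$. The expected number of candidates is at most $16BD$. Abort if there are more than $B^2D$, which has probability at most $16/B$.

(2) For each candidate $i$, read its column. List the $j\in J$ whose estimated correlation with $i$ exceeds $\Delta/2$ in absolute value. The list contains $\Gamma(i)$, and by the first condition in Eq. (1) it has at most $16D/\Delta^2$ members. This step costs $nDB^{O(1)}$.

(3) The lists contain at most $D^2B^{O(1)}\le n^{2/3}B^{O(1)}$ coordinates in all. Compute their conditional covariance matrix exactly, by fast multiplication, at cost $n^{1.59}B^{O(1)}$. This gives $p_i$ and $\Gamma(i)$ exactly for each candidate.

(4) Keep candidate $i$ with probability $p_i/\min(1,\hat q_i)$. If it is kept, draw $\xi_i$ conditioned to be positive, draw the rest of $\Gamma(i)$ given $\xi_i$, and compute $M_i$. Use fresh randomness for each $i$. All other clumps are empty. This step costs $D^4B^{O(1)}$.

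Apart from the abort, this draws independent clumps with exactly the right marginals. We also abort, returning $\bot$, if a failed estimate is unusable or makes a list too long. The cost is then $n^{5/3}B^{O(1)}$ on every run.

Together with Lemmas 4.1 and 4.5, this proves Theorem 3.1. □

## 6. FUTURE WORK AND APPLICABILITY TO OTHER PROBLEMS

Since $\Sigma$ may be singular, Theorem 3.2(a) approximates the Gaussian measure of any intersection of $n$ halfspaces, given their offsets and access to the inner products of their normals. It also approximates the distribution function of the maximum of any normal vector, and hence $p$-values of tests based on that maximum.

Several questions remain open. For fixed $\epsilon$, the best exponent for box probabilities lies between $1$ and $5/3$. Theorem 3.3 does not rule out a subquadratic additive approximation of $\Pr[|W|\le k]$ for all $k$ when the intervals are centered. We have also not optimized the powers of $B$. As stated they are too large for practical use, and we report no experiments.

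Finally, we take the normal model as given. An estimated covariance matrix must be positive semidefinite for our guarantees to apply.

## 7. RELATED WORK

The SI problem, its use for GROUP BY queries, and the aim of solving it from part of the covariance matrix are due to Xu et al. [2008].

General methods for normal probabilities include those of Genz [1992] and Botev [2017], which factor the full matrix. Cousins and Vempala [2014] compute Gaussian volumes of convex sets with relative error. That is a stronger guarantee for small probabilities, at a higher cost. Hierarchical decompositions [Genton et al. 2018] and Vecchia approximations [Cao and Katzfuss 2023] can be much faster than our algorithm, but their accuracy at that speed depends on structure in the matrix.

Meka [2015] gave a deterministic approximation scheme for the expected supremum of a Gaussian process. De et al. [2024] and Nadimpalli [2026] approximate the supremum by that of a small process, with error measured against its expectation. Accuracy on that scale does not determine a box probability. The maximum of $n$ independent standard normals has size about $\sqrt{2\ln n}$, but fluctuates only on the scale $1/\sqrt{\ln n}$.

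Musco and Woodruff [2017] compute low-rank approximations of positive semidefinite matrices in sublinear time. In our problem the part left over by such an approximation can change the answer by a constant, as the paired example shows.

Several of our ingredients have clear precedents. Revealing coordinates for a random number of rounds follows the pinning arguments of Montanari [2008] and Raghavendra and Tan [2012]. Forcing an event to occur and then correcting for multiple counting is the idea of Karp et al. [1989]. Dombry et al. [2016] use a related device to simulate max-stable processes. The picture of independent clumps is that of Aldous [1989], and the Appendix is in the spirit of the Chen–Stein method [Arratia et al. 1989]. That method needs bounds on the dependence in the given process. Our contribution is to obtain such bounds for an arbitrary normal vector, by conditioning that costs less than reading its covariance matrix.

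## 8. CONCLUSION

In the normal model, the probability that a family of confidence intervals holds simultaneously can be found to any fixed additive accuracy from a vanishing fraction of the covariance matrix, whatever the correlations are. The same is true of the distribution of the number of wrong intervals, provided a small relative error in that number is allowed. Without that allowance, a constant fraction of the matrix must be read in the worst case.

## APPENDIX

## A. Analysis of the Clumps

We prove Theorem 4.4. All indices lie in $J$, and all probabilities are conditional on the history. We use $KL\le B$ and $n\ge B^{48}$ freely.

Let $Y_i$ be the event that $i$ is a leader, and let $w_i=\Pr[Y_i]$. If $\sum_{i\in J}w_i\le B$, put $J_0=J$. Otherwise choose $J_0\subseteq J$ with $B<\sum_{i\in J_0}w_i\le B+1$. In both cases
$$\sum_{i\in J_0}w_i\le B+1.\tag{2}$$

Let $\Pi_i$ be the orthogonal projection onto the span of $\{u_j:j\in\Gamma(i)\}$. The clump $M_i$ is a function of $\Pi_ig$. Define the *halo* of $i$ as
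$$\Omega(i)=\{j:|\Pi_iu_j|>\Delta\}.$$
It contains $\Gamma(k)$ for every $k\in\Gamma(i)$.

Write $\beta=16BD^2/n$. By Eq. (1), $\operatorname{rank}\Pi_i\le|\Gamma(i)|\le D/\Delta^2$. Therefore
$$\sum_{j\in\Omega(i)}p_j\le\Delta^{-2}\sum_jp_j|\Pi_iu_j|^2\le\frac{\beta D}{\Delta^4}=16B^{-3}.\tag{3}$$

### A.1 Leaders Are Isolated

Equation (3) says that a halo rarely contains a failure. We need a similar statement given $Y_i$, which may be a very unlikely event. Convexity helps here: conditioning on $Y_i$ can greatly raise the failure probabilities only of coordinates that are correlated with one particular direction.

PROPOSITION A.1. *Let $Q_i$ be the event that $\Omega(i)\setminus\Gamma(i)$ contains a failure. Then $\sum_{i\in J_0}\Pr[Y_i\cap Q_i]=O(1/B)$.*

PROOF. Indices with $w_i<n^{-3}$ contribute at most $n^{-2}$ in total. For any other $i$, let $y=E[g\mid Y_i]$. The event $Y_i$ is an intersection of halfspaces, so (F2) applies and $|y|^2\le6L$.

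Define
$$p_j^+=\exp\!\big(-\tfrac12\max(0,\,t_j-L^{-1/2})^2\big).$$
Then
$$p_j^+\le O(\sqrt L)\,p_j+n^{-40}.\tag{4}$$
For $t_j\le1$ this holds because $p_j\ge\Phi(-1)$. For $1<t_j\le10\sqrt L$ it follows from $p_j^+\le e^{10}e^{-t_j^2/2}=O(t_jp_j)$. For larger $t_j$ we have $p_j^+\le n^{-40}$.

Split $\Omega(i)\setminus\Gamma(i)$ into two parts.

*Coordinates with $\langle u_j,y\rangle\le L^{-1/2}$.* By (F2), $\Pr[\xi_j>0\mid Y_i]\le p_j^+$. By Eqs. (2) to (4), their contribution, summed over $i$, is $O(B\sqrt L\,B^{-3})=O(1/B)$.

*Coordinates with $\langle u_j,y\rangle>L^{-1/2}$.* Their probabilities $p_j$ sum to at most
$$L\sum_jp_j\langle u_j,y\rangle^2\le6L^2\beta .$$
Each such $j$ lies outside $\Gamma(i)$. So, given any value of $\langle u_i,g\rangle$ in $[-10\sqrt L,10\sqrt L]$, the variable $\langle u_j,g\rangle$ is normal with mean at most $10\Delta\sqrt L\le L^{-1/2}$ and variance at most one. Hence
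$$\Pr[Y_i,\ \xi_j>0]\le\Pr[\xi_i>0,\ \xi_j>0]\le p_ip_j^++2n^{-50}.$$
Sum over $j$ and $i$, using $\sum_ip_i\le16BD$. The total is $O(BD\,L^{5/2}\beta+n^{-38})$. This is $O(1/B)$ because $D^3/n=B^{-48}$. □

### A.2 Clumps Are Stable

Put $\eta=B^{-10}$. Call the vector $\xi$ *steady* if changing each coordinate by at most $\eta$ cannot change any $M_j$ with $j\in J_0$.

PROPOSITION A.2. *The vector $\xi$ is steady with probability $1-O(B^{-2})$.*

PROOF. Given the other coordinates, $\xi_k$ is normal with standard deviation at least $\sigma$. Let $U$ and $U'$ be intervals, possibly depending on the other coordinates, that lie in a common interval of length $2\sigma/\sqrt L$. Then, given the other coordinates,
$$\Pr[\xi_k\in U]\le O(|U|/|U'|)\Pr[\xi_k\in U']+2n^{-50}.\tag{5}$$
Indeed, either all of $U$ is more than $10\sqrt L$ standard deviations from the mean, or the density varies by a bounded factor on the common interval.

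Put $\eta_1=B^{-6}$. Let $\theta_j$ be the maximum of $0$ and the $\xi_k$ with $k\in\Gamma(j)\setminus\{j\}$, so that $j$ is a leader exactly when $\xi_j>\theta_j$. We exclude two kinds of events for $j\in J_0$.

The first kind is $|\xi_j-\theta_j|\le\eta_1$. Apply Eq. (5) with $U'=(\theta_j,\theta_j+\sigma/\sqrt L\,]$. The probability is at most $O(\eta_1\sqrt L/\sigma)\,w_j+2n^{-50}$. By Eq. (2), the sum over $j$ is $O(B^{-2})$.

For $k\in\Gamma(j)\setminus\{j\}$, let $A_{jk}$ be the event that

—$\xi_j>\eta_1$,

—$\xi_j>\xi_{k'}$ for every $k'\in\Gamma(j)\setminus\{j,k\}$, and

—at most $K$ coordinates in $\Gamma(j)\setminus\{k\}$ exceed $\eta$.

This event does not involve $\xi_k$. The second kind of event is $A_{jk}\cap\{|\xi_k|\le\eta\}$. By Eq. (5),
$$\Pr[A_{jk},\ |\xi_k|\le\eta]\le O(\eta/\eta_1)\Pr[A_{jk},\ \eta<\xi_k\le\eta_1]+2n^{-50}.$$
The event on the right implies $Y_j$. For fixed $j$, it can hold for at most $K+1$ values of $k$ at once. So the sum over $j$ and $k$ is $O(B^{-4}KB)=O(B^{-2})$.

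Suppose that no event of either kind occurs, and change each coordinate by at most $\eta$. Since $2\eta\le\eta_1$, the leaders in $J_0$ stay the same. Let $j$ be one of them, so that $\xi_j>\eta_1$. If more than $K$ coordinates in $\Gamma(j)$ exceeded $\eta$, its clump remains $\bot$. Otherwise every $A_{jk}$ held, so no coordinate in $\Gamma(j)$ lay in $[-\eta,\eta]$. Its clump is again unchanged. □

### A.3 Clumps Are Nearly Independent

PROPOSITION A.3. *The law of $(M_i)_{i\in J_0}$ is within $O(1/B)$ in total variation of the product of its marginals.*

PROOF. Order $J_0$, and let $M_{<i}$ be the list of clumps before $i$. Replace the clumps by independent copies one at a time, starting from the last. This bounds the distance by $\sum_id_i$, where $d_i$ is the distance between the law of $(M_{<i},M_i)$ and the product of the laws of $M_{<i}$ and $M_i$.

Fix $i$. Let $g''$ be an independent copy of $g$, and put
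$$g'=g-\Pi_ig+\Pi_ig''.$$
Then $g'$ is standard normal and independent of $\Pi_ig$. Use primes for quantities computed from $g'$. The pair $(M'_{<i},M_i)$ has the product law.

On outcomes with $M_i\ne\emptyset$, the two laws differ in $\ell_1$ norm by at most $2\Pr[Y_i,\ M_{<i}\ne M'_{<i}]$. Their first marginals agree, so they differ by no more than this on outcomes with $M_i=\emptyset$. Hence
$$d_i\le2\Pr[Y_i,\ M_{<i}\ne M'_{<i}].\tag{6}$$

We claim that on $Y_i$, the following four conditions imply $M_j=M_j'$ for all $j\in J_0\setminus\{i\}$:

(a) $Q_i$ does not occur;

(b) $\xi'_j\le0$ for all $j\in\Omega(i)$;

(c) $\xi'$ is steady;

(d) $|\xi_j-\xi'_j|\le\eta$ for all $j\notin\Omega(i)$.

First let $j\in\Omega(i)$. By (b), $M'_j=\emptyset$. Also $M_j=\emptyset$, because either $j$ has the higher neighbor $i$, or $\xi_j\le0$ by (a).

Now let $j\notin\Omega(i)$. Then $\Gamma(j)$ is disjoint from $\Gamma(i)$. Let $\xi^*$ agree with $\xi'$ on $\Omega(i)$ and with $\xi$ elsewhere. By (c) and (d), the clump of $j$ under $\xi^*$ is $M'_j$. By (a) and (b), $\xi^*$ and $\xi$ have the same positive parts on $\Gamma(j)$. A clump depends only on these positive parts, so $M_j=M'_j$. This proves the claim.

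It remains to sum, over $i\in J_0$, the probability that $Y_i$ occurs and a condition fails.

—For (a), the sum is $O(1/B)$ by Proposition A.1.

—Conditions (b) and (c) depend only on $g'$, so they are independent of $Y_i$. By Eq. (3) and Proposition A.2, they fail with probability $O(B^{-2})$. By Eq. (2), their contribution is $O(1/B)$.

—For (d), each difference is a centered normal variable with variance at most $2\Delta^2$, and $\eta=B\Delta$. The contribution is at most $2n^2e^{-B^2/4}=O(1/B)$.

Equation (6) now gives $\sum_id_i=O(1/B)$. □

PROOF OF THEOREM 4.4. Suppose first that $\sum_{i\in J}w_i>B$. Among independent clumps, the number of nonempty ones in $J_0$ has mean greater than $B\ge2K$, and variance at most its mean. So it exceeds $K$ with probability at least $1-4/B$. Every nonempty clump is $\bot$ or contains its own index, so the merged result is then $\bot$.

By Proposition A.3, the true vector also has more than $K$ leaders with probability $1-O(1/B)$. Every leader is a failure, so then $[W_J]=\bot$ as well.

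Now suppose that $\sum_{i\in J}w_i\le B$, so that $J_0=J$. By Proposition A.1, with probability $1-O(1/B)$ no leader $i$ has a failure in $\Omega(i)\setminus\Gamma(i)$. Assume this, and consider a connected component of $W_J$ in the neighbor graph.

Its highest member $i$ is a leader, since ties have probability zero. If the component were not contained in $\Gamma(i)$, some failure outside $\Gamma(i)$ would have a neighbor in $\Gamma(i)$. That failure would lie in $\Omega(i)\setminus\Gamma(i)$, contrary to our assumption.

Thus every failure lies in the neighborhood of a leader, and merging the true clumps gives $[W_J]$. By Proposition A.3, merging independent clumps changes this law by $O(1/B)$. □
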